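\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{propn}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\tvu}{\mathbf{u}}
\newcommand{\derive}{\mathrel{\texttt{:-}}}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\asg}{\mathit{asg}}
\newcommand{\asgT}{\mathit{asg2}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\inv}{\mathit{inv}}
\newcommand{\satT}{\mathit{sat2}}
\newcommand{\invT}{\mathit{inv2}}
\newcommand{\eqp}{\mathit{eq}}
\newcommand{\satur}{\mathit{saturate}}
\newcommand{\prt}{\mathit{par}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\com}{\mathit{com}}
\newcommand{\prf}{\mathit{prf}}
\newcommand{\gat}{\mathit{at}}
\newcommand{\gga}{\mathit{ga}}
\newcommand{\gsu}{\mathit{su}}
\newcommand{\ggs}{\mathit{gs}}
\newcommand{\gxo}{\mathit{xo}}
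\newcommand{\ov}{\mathrm{ov}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Sol}{\mathit{Sol}}

\title{Linear Equations in Random Dialectical Frameworks\\ and the Limits of Rule Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reasoning in abstract dialectical frameworks (ADFs) can be reduced to Answer Set Programming (ASP) with long rules, which are decomposed before grounding. Better decomposition has been proposed as the way to make these encodings scale. In this paper we prove limits on what it can achieve, using the instance generator with which the encodings were evaluated. On every graph with $n$ vertices and minimum in-degree at least $161\ln n$, the generated ADF is, with high probability, a disguised system of linear equations modulo~2, and acceptance under the five main semantics is decidable in polynomial time. Yet on random graphs of expected degree $d=\omega(\log n)$, resolution-based ASP solvers cannot exploit this. With constant probability, the encodings for the admissible, complete and preferred semantics require $2^{\Omega(n/d^5)}$ steps after any rule-by-rule rewriting, if $d=o(n^{1/5})$. They require $2^{\Omega(n/(d\log^2 n))}$ steps after any tree decomposition of bounded width, if $d=o(n/\log^2n)$. The bounds need no complexity assumption and hold even when grounding and minimality checks are free.
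\end{abstract}

\tableofcontents

\section{Introduction}

Abstract dialectical frameworks \cite{BSEWW13}, or ADFs, extend Dung's argumentation frameworks \cite{Dung95} by giving each statement an arbitrary acceptance condition. This freedom costs one level of the polynomial hierarchy: credulous acceptance under the admissible semantics is $\Sigma_2^{\mathsf P}$-complete, and skeptical acceptance under the preferred semantics is $\Pi_3^{\mathsf P}$-complete \cite{SW15}.

Brewka, Diller, Heissenberger, Linsbichler and Woltran \cite{BDHLW20} solve these problems with one call to an ASP solver. They evaluate each acceptance condition in a long non-ground rule, which the tool \texttt{lpopt} \cite{BMW16} splits along a tree decomposition. Their system and its competitors were compared in \cite{DKLW18,LMNWW18} on instances from a random generator introduced in \cite{BDHLW17}. The generator mixes attack and support with exclusive-or, the latter being meant to bring out the full complexity of ADFs. Every system timed out on some of the densest instances. As a way to improve their own system, Brewka et al.\ propose to redesign the long rules so that they decompose better.

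In this paper we show that, for a wide range of degrees, no such redesign makes the generated instances tractable for a standard solver, although the instances themselves are easy. More specifically, we prove three results. Throughout, $n$ is the number of statements, and w.h.p.\ means with probability tending to~$1$ as $n$ grows.
\begin{itemize}
\item On \emph{every} loop-free input graph of minimum in-degree at least $161\ln n$, the attack and support parts of all conditions are w.h.p.\ constant across the preferred interpretations. What remains is a linear system over $\mathbb F_2$. Acceptance under the admissible, complete, preferred, grounded and stable semantics is then decided in polynomial time (Theorem~\ref{thm:structure}).
\item Let the input graph be random, with expected degree $d=\omega(\log n)$ and $d=o(n^{1/5})$. Replace each long rule of the admissible, complete or preferred encoding by any equivalent non-recursive program, of any size. With constant probability a given query has no answer set, and a resolution-based solver needs $2^{\Omega(n/d^5)}$ steps to find this out (Theorem~\ref{thm:local}). For polylogarithmic $d$ this is $2^{n/\mathrm{polylog}\,n}$, to be compared with the $3^n$ interpretations that exist in all.
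\item For tree decompositions of bounded width, the bound improves to $2^{\Omega(n/(d\log^2n))}$ and holds up to $d=o(n/\log^2 n)$ (Theorem~\ref{thm:narrow}).
\end{itemize}

That parity is hard for resolution goes back to Urquhart \cite{Urq87}. Chew et al.\ \cite{CCSS24} prove hardness for particular encodings of long parity constraints, and J\"arvisalo and Oikarinen \cite{JO08} study how added rules shorten ASP proofs. Closest to Theorem~\ref{thm:local} are the lower bounds for Nisan--Wigderson generators with arbitrary local extension variables, due to Alekhnovich et al.\ \cite{ABRW04} and Sokolov \cite{Sok22}. Our proof adapts Sokolov's heavy-width method. Theorem~\ref{thm:narrow} uses the width method of Ben-Sasson and Wigderson \cite{BW01}. Our contribution is the analysis of the generator and the resulting lower bounds for the ADF encodings, including the disjunctive one with all its loop formulas. We know of no earlier theoretical analysis of this generator, and of no earlier unconditional lower bound for solving its instances.

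\section{Background}

\paragraph{ADFs.}
An ADF $D$ consists of a finite set $S$ of statements and, for each $s\in S$, a propositional formula $\varphi_s$ over the parents $\prt(s)\subseteq S$. We write $N_s=\{s\}\cup\prt(s)$ and $N(J)=\bigcup_{s\in J}N_s$. An interpretation maps $S$ to $\{0,1,\tvu\}$. We write $v\le_i v'$ if $v'$ agrees with $v$ wherever $v$ is not $\tvu$. The two-valued interpretations above $v$ are its completions and form the set $[v]_2$. The interpretation $\Gamma_D(v)$ maps $s$ to $b\in\{0,1\}$ if $w(\varphi_s)=b$ for all $w\in[v]_2$, and to $\tvu$ if there is no such $b$. The operator $\Gamma_D$ is monotone.

An interpretation $v$ is admissible if $v\le_i\Gamma_D(v)$, complete if $v=\Gamma_D(v)$, preferred if it is maximal admissible, and grounded if it is the least complete one. Preferred interpretations are complete. A two-valued complete $v$ is stable if the following reduct has an all-true grounded interpretation: delete the statements false in $v$ and replace them by $\bot$ in the remaining conditions. A statement is credulously (skeptically) accepted if it is true in some (every) interpretation of the given kind. Credulous acceptance is the same for the admissible, complete and preferred semantics.

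\paragraph{The generator.}
The generator \cite[Section~5]{BDHLW20} turns a directed graph $G$ on $S$, which we take to be loop-free, into a random ADF $D(G)$. Each parent of $s$ is put into one of five groups, uniformly at random. A group with members $t_1,\dots,t_j$ yields the following formula.
\[
\begin{array}{lll}
\gat(s) & \text{attack} & \neg t_1\wedge\dots\wedge\neg t_j\\
\gga(s) & \text{group attack} & \neg t_1\vee\dots\vee\neg t_j\\
\gsu(s) & \text{support} & t_1\vee\dots\vee t_j\\
\ggs(s) & \text{group support} & t_1\wedge\dots\wedge t_j\\
\gxo(s) & \text{exclusive-or} & l_1\oplus\dots\oplus l_j
\end{array}
\]
Each $l_i$ is $t_i$ or $\neg t_i$ with equal probability; we call these choices the \emph{signs}. An empty group yields a random constant. The five formulas are joined into $\varphi_s$ by four \emph{connectives}, each $\wedge$ or $\vee$ with equal probability.

We read all these choices as independent. The description in \cite{BDHLW20} does not fix the order and bracketing of the five formulas, and our results hold for every fixed choice. Inside a group, order and bracketing may follow any rule that depends only on the members of the group.

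We write $D(n,p)$ for $D(G)$ when $G$ is the random graph on $n$ vertices that contains each directed edge independently with probability $p$. In this setting $d=np$.

\paragraph{ASP encodings.}
We recall the encodings of \cite{BDHLW20}, with the short rules instantiated and domain facts omitted. For each $s\in S$, the program $\pi_\adm(D)$ contains
\begin{align*}
&\asg(s,x)\derive\naf\asg(s,y),\naf\asg(s,z). && (\{x,y,z\}=\{0,1,\tvu\})\\
&\sat(s)\derive\omega_s,V_{\varphi_s}=1. && \inv(s)\derive\omega_s,V_{\varphi_s}=0.\\
&\derive\asg(s,0),\sat(s). && \derive\asg(s,1),\inv(s).
\end{align*}
The first line holds the \emph{guess rules} and the second the \emph{long rules}. For each parent $t$, the body $\omega_s$ contains atoms $\asg(t,Y_t),\mathit{lt}(Y_t,V_t)$ that select a completion. For each compound subformula $\psi$ it contains one arithmetic atom that computes $V_\psi$ from the immediate subformulas; for $\oplus$ we use bitwise exclusive-or. Thus $\sat(s)$ is derived iff some completion satisfies $\varphi_s$, and $\inv(s)$ iff some completion falsifies it.

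The program $\pi_\com(D)$ adds the constraints $\derive\asg(s,\tvu),\naf\sat(s)$ and $\derive\asg(s,\tvu),\naf\inv(s)$. The program $\pi_\prf(D)$ adds to $\pi_\adm(D)$ two more long rules per statement, which derive $\satT(s)$ and $\invT(s)$ from $\asgT$ in the same way. It also adds, for $b\in\{0,1\}$ and $x\in\{0,1,\tvu\}$,
\begin{align*}
&\asgT(s,b)\derive\asg(s,b). && \asgT(s,0)\vee\asgT(s,1)\vee\asgT(s,\tvu)\derive\asg(s,\tvu).\\
&\satur\derive\asgT(s,0),\satT(s). && \satur\derive\asgT(s,1),\invT(s).\\
&\eqp(s)\derive\asg(s,x),\asgT(s,x). && \asgT(s,x)\derive\asg(s,\tvu),\satur.\\
&\satT(s)\derive\satur. && \invT(s)\derive\satur.
\end{align*}
Finally, it has two \emph{global rules}, where $S=\{s_1,\dots,s_n\}$:
\[
\satur\derive\eqp(s_1),\dots,\eqp(s_n).\qquad\qquad \derive\naf\satur.
\]
We have introduced the atoms $\eqp(s)$ to split the equality test of \cite{BDHLW20} into its independent parts. The unsplit test has $3^n$ ground instances.

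A \emph{query} on $q\in S$ is one further constraint. With $\derive\naf\asg(q,1)$, there is no answer set iff $q$ is not credulously accepted. With $\derive\asg(q,1)$, there is no answer set iff $q$ is skeptically accepted.

\paragraph{Solvers and resolution.}
Let $\Pi$ be a ground program. For a rule $r$ and a set $U$ of atoms, the \emph{support} $\beta_{r,U}$ is the conjunction of the body of $r$ with the negations of those head atoms of $r$ that lie outside $U$. The body itself is one of the supports. The rule is \emph{external} to $U$ if its head meets $U$ and its positive body does not. The clause set $F(\Pi)$ has a variable for each atom and each support. It consists of
\begin{itemize}
\item the clauses that define the supports as conjunctions;
\item for each rule, the clause saying that its body implies its head;
\item for each $U$ and $a\in U$, the \emph{loop clause} $\neg a\vee\bigvee\{\beta_{r,U}\mid r\text{ is external to }U\}$.
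\end{itemize}
The models of $F(\Pi)$ correspond to the answer sets of $\Pi$ \cite{Lee05}. Conflict-driven solvers \cite{GKS12,GKS13} start from part of $F(\Pi)$, obtain loop clauses from unfounded-set and minimality checks, and learn clauses by resolution. A run that finds no answer set therefore contains a resolution refutation of $F(\Pi)$. This is what we mean by a \emph{resolution-based} solver. We bound the \emph{size} of the refutation, that is, its number of clauses, and charge nothing for grounding or for finding loop clauses.

The \emph{width} of a clause is its number of literals. We use the following theorem \cite{BW01}: if a set of clauses of width at most $w_0$ over $M$ variables has a refutation of size $Z$, then it has a refutation whose clauses have width at most $w_0+O(\sqrt{M\ln Z})$. We also use Chernoff bounds. One form is that a sum of independent variables in $[0,a]$ with mean $\mu$ is at least $t\ge6\mu$ with probability at most $2^{-t/a}$.

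\section{Structure of generated ADFs}

\subsection{Regular ADFs}

Let $A$ be the set of statements whose four connectives are all $\wedge$, and $O$ the set of those whose connectives are all $\vee$. Each statement falls into each set with probability $1/16$. Members of $A$ are hard to accept and members of $O$ are hard to reject. The next definition makes this tendency absolute.

\begin{defn}
A generated ADF is \emph{regular} if
\begin{itemize}
\item[(R1)] each of the five groups of each statement meets both $A$ and $O$;
\item[(R2)] there is no non-empty $K\subseteq A$ with $\gat(s)\cap K=\emptyset$ and $\ggs(s)\cap A\subseteq K$ for all $s\in K$;
\item[(R3)] there is no non-empty $K\subseteq O$ with $\gga(s)\cap K=\emptyset$ and $\gsu(s)\cap O\subseteq K$ for all $s\in K$.
\end{itemize}
\end{defn}

\begin{propn}\label{prop:regular}
If $G$ has minimum in-degree $\delta$, then $D(G)$ is regular with probability at least $1-14ne^{-\delta/80}$.
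\end{propn}

\begin{proof}
A parent of $s$ lies in a given group and in $A$ with probability $1/80$, independently of the other parents. The same holds for $O$. So (R1) fails with probability at most $10ne^{-\delta/80}$.

For (R2), fix the connectives. Put $a_s=|\prt(s)\cap A|$ and $z=\sum_{s\in S}(4/5)^{a_s}$. Consider $K\subseteq A$, a statement $s\in K$ and a parent $t\in A$ of $s$. The condition in (R2) bars $t$ from exactly one group of $s$: from $\gat(s)$ if $t\in K$, and from $\ggs(s)$ otherwise. Hence $K$ satisfies the condition with probability $\prod_{s\in K}(4/5)^{a_s}$. Summing over non-empty $K$, we see that (R2) fails with probability at most $\min(1,e^z-1)\le2z$. Over the choice of connectives, $(4/5)^{a_s}$ has expectation $(1-1/80)^{|\prt(s)|}$. So (R2) fails with probability at most $2ne^{-\delta/80}$. The same bound holds for (R3).
\end{proof}

\subsection{Reasoning by Gaussian elimination}

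In $\varphi_s$, replace the formulas of $\gat(s)$, $\gga(s)$, $\gsu(s)$ and $\ggs(s)$ by $0$, $1$, $1$ and $0$, respectively. The result simplifies to $0$, to $1$, or to the formula of $\gxo(s)$. In the first two cases we say that $s$ has \emph{type} $0$ or $1$. In the third, $s$ is a \emph{parity statement}. Members of $A$ have type~$0$ and members of $O$ have type~$1$.

Let $X$ be the set of parity statements. Whether $s\in X$ depends only on the connectives of $s$. It has probability at least $1/16$: at each node above the exclusive-or formula the other argument is a constant, and exactly one of $\wedge,\vee$ passes the formula on.

Let $v^*$ map each statement outside $X$ to its type and each statement in $X$ to $\tvu$. We identify the completions of $v^*$ with the vectors $x\in\{0,1\}^X$. For $s\in X$, equating $s$ with its exclusive-or formula gives an equation
\[
e_s:\qquad x_s+\sum_{t\in\gxo(s)\cap X}x_t=b_s \pmod 2,
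\]
where $b_s$ collects the signs and the values of $v^*$ on $\gxo(s)\setminus X$. If everything except the signs is fixed and (R1) holds, the $b_s$ are independent and uniform.

Call $Y\subseteq X$ \emph{self-contained} if $\gxo(s)\cap X\subseteq Y$ for all $s\in Y$. A \emph{partial solution} is an assignment to a self-contained set $Y$ that satisfies $e_s$ for all $s\in Y$.

\begin{theorem}\label{thm:structure}
Let $G$ be a loop-free graph with $n$ vertices and minimum in-degree $\delta$. With probability at least $1-15ne^{-\delta/160}$, the ADF $D(G)$ is regular and has the following properties.
\begin{enumerate}
\item Its preferred interpretations are exactly the extensions of $v^*$ by maximal partial solutions.
\item Its grounded interpretation maps every statement to $\tvu$, and it has no stable model.
\item A fixed polynomial-time algorithm decides credulous and skeptical acceptance of all its statements under all five semantics.
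\end{enumerate}
\end{theorem}

\begin{proof}
Assume that $D=D(G)$ is regular.

(1) Let $v_0$ map $A$ to $0$, $O$ to $1$, and all other statements to $\tvu$. By (R1), every completion of $v_0$ gives the first four group formulas of every statement the values $0,1,1,0$. Hence $v_0\le_i v^*\le_i\Gamma_D(v_0)$.

Let $v$ be admissible and put $K=\{s\in A\mid v(s)=1\}$. For $s\in K$, all five group formulas of $s$ are true in every completion of $v$. So $v$ makes all of $\gat(s)$ false and all of $\ggs(s)$ true, and (R2) gives $K=\emptyset$. Likewise, by (R3), $v$ makes no member of $O$ false. Thus $v$ and $v_0$ have a least upper bound, which is admissible because $\Gamma_D$ is monotone. If $v$ is preferred, it follows that $v\ge_i v_0$, and therefore $v=\Gamma_D(v)\ge_i\Gamma_D(v_0)\ge_i v^*$.

On the completions of $v^*$, the condition of $s\notin X$ has the constant value $v^*(s)$, and the condition of $s\in X$ equals its exclusive-or formula. That formula is constant on the completions of an interpretation only if all its variables are decided. So an interpretation above $v^*$ is admissible iff its decided part on $X$ is a partial solution. This proves~(1).

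(2) By (R1) no group is empty. So $\varphi_s$ contains no constants and mentions each parent once, and such a formula takes both truth values. Hence the all-$\tvu$ interpretation is complete, and so it is grounded.

Let $v$ be stable. Then $v$ is preferred, so it extends $v^*$ by a solution $x$ of all the equations. We claim that $x$ vanishes on $\gxo(s)\cap X$ for some $s\in S$. This is clear if $x=0$. Otherwise, iterate the operator of the reduct from the all-$\tvu$ interpretation, and let $s$ be one of the first members of $X$ to become true. Suppose that $x_t=1$ for some $t\in\gxo(s)\cap X$. At the preceding stage $t$ is undecided. So both $v$ and $v$ with $t$ flipped restrict to completions of that stage. They give $\varphi_s$ different values, a contradiction. This proves the claim.

Over the choice of signs, each $x$ is a solution with probability $2^{-|X|}$. So a solution vanishing on $\gxo(s)\cap X$ exists with probability at most $2^{-|\gxo(s)\cap X|}$. Over the remaining choices, this quantity has expectation at most $(1-1/160)^\delta$. Summing over $s$ and adding the bound of Proposition~\ref{prop:regular} gives the stated probability.

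(3) By (2), only acceptance under the preferred semantics remains. By (1), the type decides it for $q\notin X$. Let $q\in X$, and let $Y$ be the least self-contained set containing $q$. Then $q$ is credulously accepted iff the equations of $Y$ have a solution with $x_q=1$.

For skeptical acceptance, consider the edges $t\to s$ with $t\in\gxo(s)$, and list the strongly connected components of $Y$ in topological order. Let $\Sigma_i$ be the set of partial solutions on the union of the first $i$ components; $\Sigma_0$ consists of the empty assignment. We claim that $q$ is skeptically accepted iff each member of each $\Sigma_{i-1}$ extends to a member of $\Sigma_i$, and all partial solutions on $Y$ have $x_q=1$.

If either condition fails, extend the offending assignment to a maximal partial solution. It leaves $q$ undecided or makes it false. Conversely, suppose that both conditions hold and that a partial solution has domain $Y'\not\supseteq Y$. The first component not contained in $Y'$ is disjoint from $Y'$, and the solution extends to it. So every maximal partial solution covers $Y$ and makes $q$ true. Both conditions can be tested by Gaussian elimination.
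\end{proof}

\begin{example}
Let $a_1,\dots,a_5\in A$, let $o_1,\dots,o_5\in O$, and let $t,t'\in X$. Consider the condition
\[
\varphi_s=\Big(\big(((\neg a_1\wedge\neg o_1)\vee(\neg a_2\vee\neg o_2))\wedge(a_3\vee o_3)\big)\vee(a_4\wedge o_4)\Big)\wedge(a_5\oplus o_5\oplus\neg t\oplus t').
\]
Since $((0\vee1)\wedge1)\vee0=1$, the statement $s$ is a parity statement. Its equation is $x_s+x_t+x_{t'}=0$. If the last connective were $\vee$, then $s$ would have type~$1$.
\hfill$\diamond$
\end{example}

\subsection{The linear system on random graphs}

From now on $D=D(n,p)$ with $d=\omega(\log n)$. By Chernoff bounds, w.h.p.\ Theorem~\ref{thm:structure} applies and $m:=|X|\ge n/20$. Fix connectives with $m\ge n/20$. The matrix $B$ of the system then has ones on the diagonal. Its other entries are independent and equal $1$ with probability $p'=p/5$.

A sum of $j$ such entries takes a prescribed value modulo $2$ with probability at most
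\[
\tfrac12\big(1+(1-2p')^j\big)\le\exp\big(-0.4\min(1,jp')\big).
\]
Fix a constant $0<\varepsilon\le1/100$ such that an $n$-element set has at most $e^{n/400}$ subsets of size at most $\varepsilon n$. If we discard at most $\varepsilon n+1$ columns, at least $n/40$ remain. So the sum of $j$ rows, whose own columns are among those discarded, agrees with a prescribed vector on the remaining columns with probability at most
\begin{equation}\label{eq:rows}
\exp\big(-\min(1,jp')\,n/100\big).
\end{equation}

The second part of the next proposition shows that a solver often has to produce a refutation.

\begin{propn}\label{prop:matrix}
Let $d=\omega(\log n)$.
\begin{enumerate}
\item W.h.p.\ every sum of between $1$ and $\varepsilon n$ distinct rows of $B$ has at least two ones. The same holds for columns.
\item Fix a statement $q$, one of the three encodings, and one of the two queries on $q$. With probability at least $1/128-o(1)$, $q$ is a parity statement and the program has no answer set.
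\end{enumerate}
\end{propn}

\begin{proof}
(1) Take a union bound over the set of rows and the position of a possible single one. By \eqref{eq:rows}, the failure probability is at most $n\sum_{j\ge1}(ne^{-d/500})^j+ne^{n/400}e^{-n/100}=o(1)$. The transpose of $B$ has the same distribution as $B$.

(2) With probability at least $1/16-o(1)$, the connectives give $q\in X$ and $m\ge n/20$. Fix such connectives. A set of $j>\varepsilon n$ rows sums to zero with probability at most $2^{-m}(1+(1-2p')^{j-1})^m=(1+o(1))2^{-m}$. Together with (1), this shows that the first $m-1$ rows are linearly independent with probability at least $1/2-o(1)$.

In that case exactly one vector $z\neq0$ is orthogonal to these rows. As $Bz$ has at most one non-zero entry, (1) shows that $z$ has more than $\varepsilon n$ ones, except with probability $o(1)$. The last row is chosen independently of $z$, so its product with such a $z$ is $1$ with probability $1/2-o(1)$. Hence $B$ is invertible with probability at least $1/4-o(1)$.

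If $B$ is invertible, so is its diagonal block on any self-contained set. Every partial solution is then a restriction of the unique solution $x$. By Theorem~\ref{thm:structure}, $x$ gives the only preferred interpretation. Since the $b_s$ are independent and uniform, $x_q$ takes each value with probability $1/2$.
\end{proof}

\section{Lower bounds}

\subsection{Rewritings and local clause sets}

We first say what a redesign of the long rules may do.

\begin{defn}
Let $\sigma\in\{\adm,\com,\prf\}$. A \emph{rewriting} of $\pi_\sigma(D)$ replaces each long rule by a non-recursive set of ground normal rules. Their bodies may use the $\asg$ or $\asgT$ atoms that the long rule reads, and new atoms private to this set. Their heads are new atoms or the original head. Whenever the atoms read describe an interpretation, the set derives the original head exactly when the long rule does. The answer sets must be preserved up to the new atoms.
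\end{defn}

Plain grounding is a rewriting, and so is grounding after any tree decomposition, also when $\varphi_s$ is first replaced by an equivalent formula over $\prt(s)$. Compilation into decision diagrams or prime implicants is covered too. There is no limit on size or construction time, and the choice of rules may depend on all of $D$.

What all rewritings share is that each variable speaks about one neighbourhood. Fix $q\in S$ and $c\in\{0,1\}$. Call a two-valued interpretation $w$ \emph{correct at $s$} if $w(s)=w(\varphi_s)$ and, in case $s=q$, also $w(q)=c$.

\begin{defn}
A clause set $F$ is \emph{local} for $(D,q,c)$ if each variable can be given a \emph{meaning}, a Boolean function of two-valued interpretations $w$, with the following properties.
\begin{itemize}
\item[(L1)] Each variable is \emph{$s$-local} for at least one $s$, that is, its meaning depends only on the values of $w$ on $N_s$.
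\item[(L2)] For a clause $C$, let $C_s$ be the subclause of all its $s$-local literals. For each $C\in F$ there is an $s$ such that $C_s$ is true under every $w$ that is correct at $s$.
\end{itemize}
\end{defn}

\begin{propn}\label{prop:local}
Let $\Pi$ be a rewriting together with a query on $q$. Then $F(\Pi)$ is local for $(D,q,c)$, with $c=1$ for the credulous query and $c=0$ for the skeptical one.
\end{propn}

\begin{proof}
For two-valued $w$, let $I_w$ contain the atoms $\asg(s,w(s))$. For $\sigma=\prf$, let it also contain $\satur$ and all atoms $\asgT(s,w(s))$, $\eqp(s)$, $\satT(s)$ and $\invT(s)$. Add the atoms that the replacement rules derive from these. Then $I_w$ satisfies every rule that is not a constraint. The meaning of a variable is its truth value in $I_w$.

The two global rules are satisfied by every $I_w$, and their atoms have constant meaning. So their rule clauses and the definitions of their supports each contain a literal that is always true. Every other rule belongs to one statement $s$, with the query belonging to $q$, and all its atoms are $s$-local. A constraint belonging to $s$ holds in $I_w$ whenever $w$ is correct at $s$. This gives (L1), and it gives (L2) for all but the loop clauses.

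Let $\Pi_s$ consist of the rules belonging to $s$, together with the guess rules and the rules $\asgT(t,b)\derive\asg(t,b)$ of the parents $t$ of $s$. All atoms of $\Pi_s$ are $s$-local. Each atom $a\neq\satur$ belongs to one statement $s$. If $a\in I_w$, then $a$ has a derivation by normal rules of $\Pi_s$ whose bodies are true in $I_w$, with at most $\satur$ as an assumption. For $a=\eqp(s)$ no assumption is needed. Now consider the loop clause of $U$ and $a$.
\begin{itemize}
\item Let $\satur\notin U$. If $a\in I_w$, take the first atom of its derivation that lies in $U$. Its rule is external to $U$ and has a true support. So $\neg a$ and the supports from $\Pi_s$ form a subclause that is always true.
\item Let $\satur\in U$ and $\eqp(s)\in U$ for some $s$. The same argument applies to $\eqp(s)$, which lies in every $I_w$.
\item Let $\satur\in U$ and $\eqp(s)\notin U$ for all $s$. Then the first global rule is external to $U$, and its support is always true.\qedhere
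\end{itemize}
\end{proof}

The proof shows slightly more, which we need in Section~\ref{sec:narrow}. The subclause witnessing (L2) can be chosen to be a single literal, or to use only atoms and supports of $\Pi_s$.

\subsection{Lower bound for arbitrary rewritings}

The property of random graphs that we need is that small families of neighbourhoods are nearly disjoint. For $J\subseteq S$, define the overlap $\ov(J)=\sum_{s\in J}|N_s|-|N(J)|$. Put $\Delta=2d$, $\kappa=11$ and $r=n/\Delta^{5/2}$.

\begin{propn}\label{prop:overlap}
If $d=\omega(\log n)$, then w.h.p.
\begin{itemize}
\item[(a)] each $N_s$ has at most $\Delta$ elements, and each statement lies in at most $\Delta$ of the sets $N_s$;
\item[(b)] each equation $e_s$ has at least $\ln n$ variables;
\item[(c)] $\ov(J)\le\kappa|J|$ whenever $|J|\le r$.
\end{itemize}
\end{propn}

\begin{proof}
Parts (a) and (b) follow from Chernoff bounds. For (c), fix $J$ of size $j$ with $1\le j\le r$. Let $Z_t$ be the number of $s\in J$ with $t\in\prt(s)$. The $Z_t$ are independent, and $\ov(J)\le j+\sum_t(Z_t-1)^+$, where $y^+=\max(y,0)$. Put $\lambda=n/(jd^2)$. Then $\lambda\ge(n/j)^{1/5}$ and $\lambda jp\le1$, so
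\[
\mathbb E\,\lambda^{(Z_t-1)^+}\le1+\sum_{i\ge2}\frac{(jp)^i\lambda^{i-1}}{i!}\le1+\lambda(jp)^2=1+\frac jn .
\]
By Markov's inequality, $\ov(J)>11j$ has probability at most $e^j\lambda^{-10j}\le e^j(j/n)^{2j}$. There are at most $(en/j)^j$ sets of size $j$. So (c) fails with probability at most $\sum_{j\ge1}(e^2d^{-5/2})^j=o(1)$.
\end{proof}

A random restriction alone cannot remove all long clauses, because a local literal may be true with tiny probability. Following Sokolov \cite{Sok22}, we count only the neighbourhoods on which a clause is satisfied with constant probability.

\begin{theorem}\label{thm:local}
Let $d=\omega(\log n)$ and $d=o(n^{1/5})$. W.h.p.\ $D=D(n,p)$ has the following property. For every parity statement $q$ and $c\in\{0,1\}$, every resolution refutation of a clause set that is local for $(D,q,c)$ has size $2^{\Omega(n/d^5)}$. In particular, this holds for $F(\Pi)$ whenever $\Pi$ is a rewriting of $\pi_\adm(D)$, $\pi_\com(D)$ or $\pi_\prf(D)$ with a query on $q$.
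\end{theorem}

\begin{proof}
Assume that $D$ is regular, that (a)--(c) hold, and that $n$ is large. Fix a refutation of a local clause set $F$.

\medskip\noindent\emph{Two consequences of (c).}
First, every $K\subseteq S$ with $|K|\le r$ has a \emph{good order}, in which each $N_s$ shares at most $2\kappa$ elements with the union of the earlier sets. Indeed, an element lying in $i\ge2$ of the sets contributes $i-1\ge i/2$ to $\ov(K)$. So some $N_s$ shares at most $2\kappa$ elements with the union of all the others. Put $s$ last and repeat. In particular, $|N_s\cap N_t|\le2\kappa$ for $s\ne t$.

Second, call $J$ \emph{closed} if $|N_s\cap N(J)|\le2\kappa$ for all $s\notin J$. Adding violating statements one at a time produces the least closed superset $\cl(J)$, which is monotone in $J$. If $1\le|J|\le r/2$, then $|\cl(J)|<2|J|$. For each addition raises $\ov$ by more than $2\kappa$, so $|J|$ additions would give a set of size $2|J|$ that contradicts (c).

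\medskip\noindent\emph{Heavy statements.}
Let $\Sol_s$ be the set of assignments to $N_s$ that agree with $v^*$ outside $X$ and, if $s\in X$, satisfy $e_s$. By regularity, each of them gives $s$ and $\varphi_s$ the same value. An \emph{assignment for $J$} is an assignment to $N(J)$ whose restriction to $N_s$ lies in $\Sol_s$ for each $s\in J$.

Put $\theta=2^{-4\kappa}$. Call $s$ \emph{heavy} for a clause $C$ if at least a $\theta$-fraction of $\Sol_s$ satisfies $C_s$, and let $H(C)$ be the set of heavy statements. By (b), any prescribed values on at most $4\kappa$ elements of $N_s\cap X$ are taken by at least a $\theta$-fraction of $\Sol_s$. Hence:
\begin{itemize}
\item[($*$)] If $s\notin H(C)$, any values on at most $4\kappa$ elements of $N_s\cap X$ extend to a member of $\Sol_s$ that falsifies $C_s$.
\end{itemize}
Put $h=\lfloor r/8\rfloor$, and call $C$ \emph{wide} if $|H(C)|\ge h$. Note that $h\Delta^2/n=o(1)$ and $\Delta^2=o(h)$.

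\medskip\noindent\emph{Removing the wide clauses.}
Start with $R=\{q\}$ and some $\rho\in\Sol_q$ with $\rho(q)=c$. Draw $h$ statements independently and uniformly, one after another. If the drawn statement $s$ has $N_s\cap N(R)=\emptyset$, add it to $R$ and extend $\rho$ by a uniform member of $\Sol_s$. Say that $\rho$ \emph{kills} $C$ if it satisfies $C_s$ for some $s\in R$.

Say that $s$ \emph{blocks} $t$ if $N_s\cap N_t\neq\emptyset$. This relation is symmetric, and by (a) each statement blocks at most $\Delta^2$ statements. Let $C$ be wide, and fix $h$ of its heavy statements. The numbers of these blocked by the individual draws are independent and lie in $[0,\Delta^2]$. Their sum has mean at most $h^2\Delta^2/n=o(h)$. So the sum reaches $h/4$ with probability at most $2^{-h/(4\Delta^2)}$. The statement $q$ blocks at most $h/4$ more. As long as $h/2$ of the fixed statements are unblocked, the next draw kills $C$ with probability at least $\theta h/(2n)$. Thus $C$ survives with probability at most
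\[
2^{-h/(4\Delta^2)}+e^{-\theta h^2/(2n)}\le2^{-\gamma n/d^5}
\]
for an absolute constant $\gamma>0$.

Suppose, for a contradiction, that the refutation has fewer than $2^{\gamma n/d^5-1}$ clauses. Then all its wide clauses are killed with probability more than $1/2$. Next put $\ell=\lfloor(\ln n)/(4\kappa)\rfloor$. A given statement is blocked by $\ell$ or more draws with probability at most $1/\ell!=o(1/n)$. So we can fix $R$ and $\rho$ such that all wide clauses of the refutation are killed and each statement is blocked by at most $\ell$ members of $R$.

Then $|N_s\cap N(R)|\le2\kappa\ell\le(\ln n)/2$ for all $s\notin R$. Go through $\cl(R)\setminus R$ in a good order. Each equation met has at most $(\ln n)/2+2\kappa$ assigned variables, so by (b) it can be satisfied. Hence $\rho$ extends to an assignment for $\cl(R)$.

\medskip\noindent\emph{Tracing the refutation.}
For a clause $C$ of the refutation, put $J_C=\cl(R\cup H(C))$. Call $C$ \emph{bad} if it is not killed and some assignment $\alpha\supseteq\rho$ for $J_C$ falsifies $C_s$ for all $s\in J_C$. We have just shown that the empty clause is bad. A bad clause is not wide, so $|J_C|<4h$.

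Let $C$ be bad, and let $J\supseteq J_C$ have size at most $r$. We claim that $\alpha$ extends to an assignment for $J$ that falsifies $C_s$ for all $s\in J$. Go through $J\setminus J_C$ in a good order. When $s$ is reached, at most $2\kappa$ elements of $N_s$ lie in $N(J_C)$, because $J_C$ is closed. At most $2\kappa$ further elements have been assigned since. As $s\notin H(C)$, ($*$) applies. This proves the claim.

It follows that no clause of $F$ is bad. Otherwise take $s$ from (L2) and apply the claim to $J_C\cup\{s\}$. Any total extension of the result is correct at $s$ and falsifies $C_s$.

Finally, let a bad clause $C$ be the resolvent of $C^0$ and $C^1$ on a variable $y$, and let $y$ be $t$-local. Let $J$ be the closure of the union of $R$, $H(C)$, $\{t\}$, and the sets $H(C^i)$ of those premises that are not killed. This union has at most $4h\le r/2$ elements, so $|J|\le r$. The claim gives an assignment for $J$, and this assignment determines $y$.

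Let $C^i$ be the premise whose literal on $y$ is false. Its other literals belong to $C$, so $C^i_s$ is false for all $s\in J$. Since $R\subseteq J$, the clause $C^i$ is not killed. Therefore $J\supseteq J_{C^i}$, and $C^i$ is bad. Starting from the empty clause we thus reach a bad clause of $F$, a contradiction.

The last sentence of the theorem follows from Proposition~\ref{prop:local}.
\end{proof}

\subsection{Lower bound for tree decompositions}\label{sec:narrow}

Each parent occurs once in a generated condition, so the long rules have bounded treewidth. For the resulting decompositions we can treat much denser graphs. The reason is that their atoms express only a few of the functions of a neighbourhood.

\begin{defn}
Let $k\ge2$. A \emph{$k$-fragment} is a statement, or a subformula of some $\varphi_s$ in which at most $k$ subformulas have been replaced by constants. A rewriting is \emph{$k$-narrow} if
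\begin{itemize}
\item each long rule of $s$ is replaced using at most $k|N_s|$ rules and atoms, and
\item for each new rule, the truth values of all its atoms in $I_w$ are determined by the values of at most $k$ $k$-fragments under $w$.
\end{itemize}
\end{defn}

This covers the decompositions of \cite{BMW16}. There, each bag of a tree decomposition of the rule yields one rule. Below the root, its head is a new atom over the variables shared with the parent bag. That atom is true iff the values of these variables extend to a solution of the body atoms covered in the subtree. Every other variable of the subtree has all its body atoms covered there.

For two-valued $w$, these other variables are therefore computed uniquely from $w$ and the shared values. What remains to be tested is that each shared variable whose defining atom is covered receives its prescribed value, and possibly the final test on $V_{\varphi_s}$. Each of these tests is decided by one fragment.

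As usual, we take the decomposition to have no bag contained in another. Then there are $O(|N_s|)$ bags. If the width is bounded, each bag has boundedly many children, because the variable graph of the rule is connected and has bounded degree. All variables range over truth values. So grounding gives a $k$-narrow rewriting, with $k$ depending only on the width.

\begin{theorem}\label{thm:narrow}
Fix $k$ and let $d=\omega(\log n)$. W.h.p.\ $D=D(n,p)$ has the following property. Let $\Pi$ be any $k$-narrow rewriting of $\pi_\adm(D)$, $\pi_\com(D)$ or $\pi_\prf(D)$, with a query on a parity statement $q$. Then every resolution refutation of $F(\Pi)$ contains a clause of width $\Omega(n/\log n)$. If $d=o(n/\log^2n)$, every such refutation has size $2^{\Omega(n/(d\log^2n))}$.
\end{theorem}

\begin{proof}
Assume that $D$ is regular. We use the meanings and the value $c$ from Proposition~\ref{prop:local}, and evaluate them only on completions $x\in\{0,1\}^X$ of $v^*$. Each variable of $F(\Pi)$ is a function of at most $k$ fragments. For large $n$ there are at most $n^{k+3}$ fragments in all.

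\medskip\noindent\emph{Fragments are almost linear.}
For each fragment of $\varphi_s$ and each of the first four groups of $s$, consider the set of members of the group that occur in the fragment. The family of these sets does not depend on the connectives. Put $L=16(k+4)\ln n$. A set of size at least $L$ misses $A$ with probability at most $n^{-(k+4)}$, and likewise for $O$. So w.h.p.\ every such set of size at least $L$ meets both $A$ and $O$. The corresponding part of the fragment is then constant on the completions of $v^*$.

The exclusive-or part of the fragment is a constant plus a linear form in $x$. We call this form a \emph{partial sum of $s$}. It follows that a clause of width at most $W$ is a function of at most $kW$ partial sums and at most $4kLW$ variables $x_t$. Take $W=\eta n/\ln n$, with a constant $\eta>0$ so small that, for large $n$,
\[
4kLW+1\le\varepsilon n,\qquad kW\le\varepsilon n/8,\qquad \big((n+1)(n^{k+3}+1)\big)^{kW}\le e^{n/400}.
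\]

\medskip\noindent\emph{Sums of many rows have no short description.}
We claim that the following holds w.h.p.
\begin{itemize}
\item[($**$)] No sum of between $\varepsilon n/4$ and $\varepsilon n$ distinct rows of $B$ equals a sum of at most $kW$ partial sums and at most $\varepsilon n$ variables.
\end{itemize}
Fix the connectives, the set $T$ of rows, and a set $J$ of at most $kW$ statements that supply the partial sums. Reveal the conditions of the statements in $J$. This fixes their partial sums and their rows. The rows in $T\setminus J$ are still independent, and there are at least $\varepsilon n/8\ge1/p'$ of them. By \eqref{eq:rows}, each choice of partial sums and variables gives equality with probability at most $e^{-n/100}$. The choices of $T$, of the variables, and of $J$ with its partial sums number at most $e^{3n/400}$ in total. This proves ($**$).

\medskip\noindent\emph{Width.}
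Let $F'$ arise from $F(\Pi)$ by replacing each clause with the subclause described after Proposition~\ref{prop:local}. A refutation of $F(\Pi)$ gives a refutation of $F'$ of no greater size or width. So consider a refutation of $F'$.

For each of its clauses $C$, let $\mu(C)$ be the least number of equations $e_s$ that, together with $x_q=c$, imply $C$. Clauses of $F'$ have $\mu\le1$, and $\mu$ is subadditive under resolution. If a set of equations is inconsistent with $x_q=c$, some non-empty subset of its rows sums to $0$ or to $x_q$. So the empty clause has $\mu>\varepsilon n$ by Proposition~\ref{prop:matrix}(1). Hence some clause $C$ has $\varepsilon n/2\le\mu(C)\le\varepsilon n$. Let $T$ be a set of equations attaining $\mu(C)$.

Suppose that $C$ has width at most $W$. Let $\Lambda$ be the span of $x_q$ and of the partial sums and variables that determine $C$. Take $e\in T$. By minimality of $T$, some $x$ with $x_q=c$ falsifies $C$ and satisfies $T\setminus\{e\}$. No solution of $T$ agrees with $x$ on all forms in $\Lambda$, since it would falsify $C$. By linear algebra, the rows of some subset of $T$ sum to a form in $\Lambda$, and $x$ violates the sum of the corresponding equations. This subset must contain $e$.

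The subsets of $T$ whose row sum lies in $\Lambda$ form a vector space over $\mathbb F_2$, and we have shown that they cover $T$. A uniformly random one contains each $e\in T$ with probability $1/2$. So one of them has at least $|T|/2\ge\varepsilon n/4$ elements, which contradicts ($**$). Thus every refutation of $F'$ contains a clause of width greater than $W$.

\medskip\noindent\emph{Size.}
By Proposition~\ref{prop:overlap}(a) and narrowness, each $\Pi_s$ has $O(d)$ rules and atoms. Each rule has at most eight supports. So $F'$ has $O(nd)$ variables, and its clauses have width $O(d)$. If it has a refutation of size $Z$, the theorem of Ben-Sasson and Wigderson gives
\[
\eta n/\ln n\le O(d)+O\big(\sqrt{nd\ln Z}\big).
\]
For $d=o(n/\log^2n)$ this yields $\ln Z=\Omega(n/(d\log^2n))$.
\end{proof}

\begin{example}
Let $d=\sqrt n$, and ask whether a fixed statement is skeptically accepted under the preferred semantics. After a decomposition of bounded width, the ground program w.h.p.\ has $O(n^{3/2})$ rules, which is linear in the size of the ADF. By Proposition~\ref{prop:matrix} and Theorem~\ref{thm:narrow}, with probability at least $1/128-o(1)$ the answer is yes and every resolution-based solver needs $2^{\Omega(\sqrt n/\log^2n)}$ steps to say so. The algorithm of Theorem~\ref{thm:structure} gives the answer in polynomial time.
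\hfill$\diamond$
\end{example}

\section{Discussion}

We have shown that, on graphs of large minimum in-degree, the generator of \cite{BDHLW17,BDHLW20} w.h.p.\ produces linear systems modulo~2. On random graphs in the stated ranges of degrees, these systems make the encodings for the admissible, complete and preferred semantics hard for resolution-based solvers. Decomposition already makes the grounding linear in size. The remaining cost lies in solving, and for $d\le n^{1/5-\Omega(1)}$ no rule-by-rule redesign makes it polynomial. A system that is to scale on these instances has to combine the conditions of different statements, for example by Gaussian elimination. For benchmarking, Theorem~\ref{thm:structure} means that large instances of high degree test parity reasoning rather than the upper levels of the polynomial hierarchy.

Our results have limits. They are asymptotic, and the constants are too large for them to apply to the instances with at most 300 statements used in \cite{DKLW18,LMNWW18}, whose graphs are also not random. They suggest a cause for the time-outs reported there, but do not establish it. For $d\ge n/\log^2n$, and in particular for complete graphs, we prove only the bound on width. The lower bounds do not cover the grounded and stable encodings, in which one long rule spans the whole framework, or the encodings for GRAPPA.

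Two questions seem worth pursuing. One is the right power of $d$ in Theorem~\ref{thm:local}. The other is the behaviour of the generator at constant degree. There a constant fraction of the groups violate (R1), so the reduction to a linear system no longer applies.

\end{document}
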